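# The largest possible gain of nonconvex fused regression over the fused LASSO in image denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex fused regression replaces the two $\ell_1$ penalties of the fused LASSO (FLASSO) by concave ones. We determine how much this can gain in denoising a piecewise constant image on a periodic square grid of $p$ pixels under Gaussian noise. The estimator is the global minimizer, and the penalties are deterministic but may depend on the partition of the image into regions. The risk is the expected total squared error, maximized over the grey levels of the regions. For every partition and every pair of concave penalties we prove an explicit lower bound in terms of corners and run lengths. An upper bound shows that it gives the optimally tuned risk up to logarithmic factors. Up to such factors, the largest improvement over FLASSO on any partition is exactly $p^{1/8}$, and freely rescaled SCAD, MCP and capped $\ell_1$ are optimal among concave penalties on every partition. On two regions forming horizontal bands of equal width, no concave penalty beats the FLASSO risk $p^{1/4}$, and the $\ell_{1/2}$ penalty has risk $p^{3/8}$. In particular, the model has no near oracle property on images that is uniform in the grey levels.

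**Keywords:** Fused LASSO; Nonconvex penalty; Image denoising; Risk lower bound; Oracle property

## 1. Introduction

In the linear regression model $y=X\beta^*+\epsilon$, neighbouring coefficients are often equal. The FLASSO of Tibshirani et al. (2005) exploits this by solving

$$\min_\beta\ \tfrac12\|y-X\beta\|^2+\tau_1\|\beta\|_1+\tau_2\|D\beta\|_1, \tag{1}$$

where $D\beta$ lists the differences between neighbours. With $X=I$, $\tau_1=0$ and neighbours on a grid, this is the anisotropic form of total variation denoising (Rudin et al., 1992).

Xiu et al. (2019) replaced both norms in (1), for coefficients on a chain, by a nonconvex penalty: $\ell_{1/2}$, SCAD, MCP or capped $\ell_1$. Their experiments favour the new model over FLASSO. They proposed two further problems, namely a near oracle property and the application to image reconstruction or denoising. Taken together, these raise a question: on images, how much can any nonconvex penalty of this kind improve on FLASSO?

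To answer it, we consider the model

$$\min_\beta\ F(\beta)=\tfrac12\|y-\beta\|^2+\sum_{v\in V}\Psi(\beta_v)+\sum_{e\in E}\Phi\big((D\beta)_e\big). \tag{2}$$

Here $(V,E)$ is the periodic $m\times m$ grid, $p=m^2$, $y=\beta^*+\epsilon$, and $\Psi,\Phi$ are arbitrary concave penalties. We fix the regions of the image, let the penalties depend on them, and take the worst case over the grey levels. An oracle that knows the regions has risk equal to their number. By a near oracle property we mean a risk within logarithmic factors of this.

The paper makes three contributions, all concerning global minimizers of (2) with deterministic penalties.

1. We prove a risk lower bound for every partition and every pair $(\Psi,\Phi)$. It already holds on two-valued images with zero background. It rules out the near oracle property: if the boundary has length $B$, the risk is at least of order $\sqrt B/\log^3p$.
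2. We prove an upper bound that matches it, after tuning, up to logarithmic factors. This gives the best risk on each partition over all concave penalties, and over each $\ell_q$ family.
3. We show that the largest factor by which a concave penalty can improve on the tuned FLASSO is $p^{1/8}$, up to logarithmic factors, and we construct a partition that attains it.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The two main theorems are proved in Appendices A and B.

## 2. Related work

For total variation denoising on the grid, Hütter and Rigollet (2016) proved a risk bound of order $B\log^2p$. Chatterjee and Goswami (2021) showed that the ideally constrained estimator has risk at most $k^{5/4}p^{1/4}$, up to logarithms, on $k$ rectangles of bounded aspect ratio. They also proved a lower bound of order $p^{1/4}$ for that estimator at one straight edge, in the low noise limit. Recently, Zhang (2026) gave risk bounds for the penalized estimator on rectangular partitions, with a lower bound on a checkerboard. These are the closest results to ours, and they concern the $\ell_1$ penalty. We treat that case too, because it is our benchmark.

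Among nonconvex penalties, Fan and Guan (2018) proved a risk bound of order $B\log p$ for $\ell_0$ fusion on graphs including the chain and the grid. On a chain this is a near oracle property. On the grid it is nearly minimax over all images with $B$ jumps, but so is total variation. A minimax comparison over that class therefore cannot separate the penalties by a power of $p$, and we compare them on each partition instead.

Zhang et al. (2017) proved a lower bound for a wide class of separable penalties in sparse regression. It concerns bad local minima under a specially constructed design. Leeb and Pötscher (2008) showed that the classical oracle property is not uniform in the parameter. We know of no earlier partition-by-partition lower bound that covers all concave fusion penalties.

Several ingredients of our proofs are borrowed. Level sets reduce total variation problems to binary ones (Chambolle, 2005). Our substitute for concave penalties, Lemma A.1, uses the tangent majorization familiar from Zou and Li (2008). Comparing noise with boundary cost goes back to Imry and Ma (1975), and the $\ell_1$ contraction in Lemma A.3 is an instance of Crandall and Tartar (1980). Haar coefficients were bounded by total variation in Cohen et al. (1999). Reciprocal run lengths, and the near monotonicity of the error between jumps, appear in the one-dimensional analyses of Dalalyan et al. (2017) and Guntuboyina et al. (2020).

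## 3. Preliminaries

### 3.1. Notations and definitions

Let $m=2^L$ with $L\ge4$, and let $V=\mathbb Z_m^2$. The set $E$ consists of the $2p$ nearest-neighbour edges. We take $\epsilon\sim N(0,I)$, since other noise levels follow by scaling. For $S\subset V$, $1_S$ is its indicator and $\partial S$ is the set of edges with exactly one endpoint in $S$. The constants $c,C>0$ are absolute unless stated otherwise.

**Definition 3.1.** Let $\Pi$ be a partition of $V$ into at least two regions, not necessarily connected.

1. An edge is *cut* if its endpoints lie in different regions. The number of cut edges is $B$.
2. A *corner* is a $2\times2$ block that contains both a horizontal and a vertical cut edge. The number of corners is $K$.
3. A *line* is a row or a column. If a line contains cut edges, they divide it into cyclic intervals, called *runs*. Sums over $I$ range over all runs of all lines, and $\rho=\sum_I1/|I|$.

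There are exactly $B$ runs. Each edge lies in two blocks and each corner contains at least two cut edges. Hence

$$K\le B,\qquad B/m\le\rho\le B. \tag{3}$$

Let $\hat\beta$ be any measurable choice of global minimizer of (2). Its risk on $\Pi$ is

$$R(\Pi;\Psi,\Phi)=\sup\big\{\mathbb E\|\hat\beta-\beta^*\|^2:\ \beta^*\text{ is constant on each region of }\Pi\big\}.$$

### 3.2. The nonconvex penalty

Let $\mathcal C$ be the class of even functions $\Phi:\mathbb R\to[0,\infty)$ that vanish at $0$ and are nondecreasing and concave on $[0,\infty)$. It contains $0$, $\ell_0$, $\ell_1$, and the four penalties of Xiu et al. (2019).

Each $\Phi\in\mathcal C$ is lower semicontinuous, so (2) has a minimizer. It is subadditive, and $\Phi(st)\le s\Phi(t)$ for $s\ge1$. If $\Phi\ne0$, then $\Phi(t)/t^2$ decreases continuously from $\infty$ to $0$ on $(0,\infty)$.

Define

$$t_\Phi=\sup\{t\in[0,1]:\Phi(t)\le1\},\qquad b_\Phi(\ell)=\sup_{t\ge0}\{\Phi(t)-\ell t^2\}.$$

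The quantity that governs the risk is

$$T(\Pi,\Phi)=1+K+B\,t_\Phi^2+\sum_I b_\Phi(|I|). \tag{4}$$

Informally, $K$ counts the places where noise can move the boundary at no cost. The third term measures the roughening of straight boundaries under a weak penalty. The last measures the shrinking or erasing of runs under a strong one.

**Table 1.** Three fusion penalties, with $\lambda\ge1$.

| $\Phi(t)$ | $t_\Phi$ | order of $b_\Phi(\ell)$ |
|---|---|---|
| $\lambda\lvert t\rvert$ | $1/\lambda$ | $\lambda^2/\ell$ |
| $(\lambda\lvert t\rvert)^q$, $0<q<1$ | $1/\lambda$ | $(\lambda^2/\ell)^{q/(2-q)}$ |
| $\min(\lambda\lvert t\rvert,2)$ | $1/\lambda$ | $\min(1,\lambda^2/\ell)$ |

Substituting $st$ for $t$ in the definition of $b_{s\Phi}$ gives

$$b_{s\Phi}\le s^2b_\Phi\qquad(s\ge1). \tag{5}$$

Suppose that $\Phi(1)\ge1$, and put $\lambda=\min(1/t_\Phi,\sqrt m)\ge1$. Then $\Phi(1/\lambda)\ge1$, and so

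$$\Phi(t)\ge\min(\lambda|t|,1),\qquad b_\Phi(\ell)\ge\tfrac14\min(1,\lambda^2/\ell). \tag{6}$$

The second bound follows from the first at $t=\frac12\min(1/\lambda,\lambda/\ell)$. Together with (3), it yields

$$\rho\le4\sum_Ib_\Phi(|I|),\qquad B/\lambda^2\le Bt_\Phi^2+\rho. \tag{7}$$

## 4. Main results

We state the risk bounds in Section 4.1 and use them to compare penalties in Section 4.2.

### 4.1. The risk bounds

The first result applies to every pair of penalties.

**Theorem 4.1.** *Let $\Psi,\Phi\in\mathcal C$, and let $A_0$ be any region of $\Pi$. There are a union $A$ of regions other than $A_0$ and a contrast $h>0$ such that, for $\beta^*=h1_A$,*

$$\mathbb E\|\hat\beta-\beta^*\|^2\ge cL^{-3}\,T(\Pi,\Phi).$$

*In particular, $R(\Pi;\Psi,\Phi)\ge cL^{-3}T(\Pi,\Phi)$.*

The next theorem attains this bound after the penalty is multiplied by a logarithmic factor.

**Theorem 4.2.** *Let $\Phi\in\mathcal C$ with $\Phi(1)\ge1$, and let $\omega=1152L^3$. Then*

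$$R(\Pi;0,\omega\Phi)\le CL^8\,T(\Pi,\Phi).$$

The lower bound of Chatterjee and Goswami (2021) uses the tangent cone of a convex constraint, which is not available here. The proof of Theorem 4.1 has three parts instead:

1. Round the estimator to a binary image, at a cost controlled by its squared error.
2. Compare the contrasts $h$ and $2h$, and iterate, to bound the gain of the best binary competitor by the risk.
3. Construct a binary competitor for each term of (4).

### 4.2. Comparison of penalties

For a family $\mathcal F\subset\mathcal C$, define the optimally tuned risk

$$R_{\mathcal F}(\Pi)=\inf_{\Psi\in\mathcal C,\ \Phi\in\mathcal F}R(\Pi;\Psi,\Phi).$$

Write $R_q$ for the family $\{\tau|t|^q:\tau>0\}$. All our upper bounds use $\Psi=0$. The results for $R_1$ therefore also hold for the FLASSO (1), tuned over $\tau_1\ge0$ and $\tau_2>0$.

We write $R\approx T$ if $cL^{-3}T\le R\le CL^8T$, and we set

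$$Z=\min_{1\le x\le m}\Big\{\frac Bx+\sum_I\min\Big(1,\frac x{|I|}\Big)\Big\}.$$

**Corollary 4.3.** *The following hold for every partition $\Pi$.*

1. *$R_{\mathcal C}(\Pi)\approx1+K+Z$.*
2. *Let $\varphi\in\mathcal C$ be nonzero, bounded and Lipschitz, for example SCAD, MCP or capped $\ell_1$. For $\mathcal F=\{\kappa\varphi(\lambda\,\cdot):\kappa,\lambda>0\}$ we have $R_{\mathcal F}(\Pi)\approx1+K+Z$, with constants depending on $\varphi$.*
3. *For $0<q\le1$, with constants depending on $q$,*
$$R_q(\Pi)\approx1+K+B^{q/2}\Big(\sum_I|I|^{-q/(2-q)}\Big)^{1-q/2}.$$
*In particular, $R_1(\Pi)\approx1+K+\sqrt{B\rho}$.*

*Proof.* If $\Phi(1)<1$, then $T(\Pi,\Phi)\ge1+K+B$. If $\Phi(1)=1$, then $\Phi(t)\le\max(1,|t|)$, so $T(\Pi,\Phi)\le1+K+2B$. Each family above is closed under positive multiples. Hence Theorems 4.1 and 4.2 give

$$R_{\mathcal F}(\Pi)\approx\inf\{T(\Pi,\Phi):\Phi\in\mathcal F,\ \Phi(1)\ge1\}.$$

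By (6) and (7) with $x=\lambda^2$, this infimum is always at least $c(1+K+Z)$.

For the converse, normalize $\varphi$ so that $2\min(|t|,1)\le\varphi(t)\le C_\varphi\min(|t|,1)$. For $x\ge1$, the penalty $\Phi=\varphi(\sqrt x\,\cdot)$ satisfies $\Phi(1)\ge1$ and $t_\Phi^2\le1/x$. By (5), it also satisfies $b_\Phi(\ell)\le C_\varphi^2\min(1,x/\ell)$. This proves parts 1 and 2.

For part 3, let $\rho_q=\sum_I|I|^{-q/(2-q)}\le B$. By Table 1 we must minimize $B/x+x^{q/(2-q)}\rho_q$ over $x\ge1$. The two terms balance at $x=(B/\rho_q)^{1-q/2}\ge1$, which gives the claim. ∎

We can now answer the question of the introduction.

**Theorem 4.4.** *The largest gain over FLASSO satisfies*

$$cL^{-11}p^{1/8}\le\max_\Pi\frac{R_1(\Pi)}{R_{\mathcal C}(\Pi)}\le CL^{11}p^{1/8}.$$

*Proof.* Let $x$ attain $Z$. Since $x\ge1$, we have $\rho\le Z$. Since $x$ and all run lengths are at most $m$,

$$Z\ge B/x+Bx/m\ge2B/\sqrt m.$$

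Thus $\sqrt{B\rho}\le m^{1/4}Z$, and Corollary 4.3 gives the upper bound.

For the lower bound, let $k=\lfloor\sqrt m\rfloor$. Let $A$ consist of $m/2$ consecutive rows, together with $k$ pairwise nonadjacent pixels in a middle row of the other half. For $\Pi=\{A,V\setminus A\}$ we have $K=4k$, $B=2m+4k$ and $\rho\ge2k$. All but at most $6k$ runs have length $m/2$. Taking $x=\sqrt m$ gives $1+K+Z\le C\sqrt m$, whereas $\sqrt{B\rho}\ge m^{3/4}$. ∎

The lower bound also excludes a near oracle property whenever a few regions have a long boundary.

**Corollary 4.5.** *For every $\Pi$ and all $\Psi,\Phi\in\mathcal C$, we have $R(\Pi;\Psi,\Phi)\ge cL^{-3}\sqrt B$.*

*Proof.* We claim that at least half of the runs have length at most $B$. This is clear if $B\ge m$.

If $B<m$, some row and some column contain no cut edge. They meet, so they lie in one region $A_0$. At least half of the runs lie outside $A_0$. Every line crossing such a run also meets $A_0$, and so contains a cut edge. The run therefore has length at most $B$.

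It follows that $Z\ge\min_x\{B/x+\frac12\min(B,x)\}\ge\frac12\sqrt B$. ∎

## 5. Examples

### 5.1. Four partitions

Table 2 evaluates Corollary 4.3 on the following partitions.

- *Horizontal bands.* Two regions consist of $m/2$ consecutive rows each. Here $K=0$, $B=2m$, and all runs have length $m/2$.
- *Bands with dots.* This is the partition constructed in Theorem 4.4.
- *Squares.* The regions form a regular array of $k\ge4$ equal squares. Here $K=k$, $B=2\sqrt{kp}$, and all runs have length $\sqrt{p/k}$.
- *Diagonal bands.* One of two regions is $\{(i,j):(i+j)\bmod m<m/2\}$. Here $K=B=4m$.

**Table 2.** Optimally tuned risks, up to logarithmic factors.

| Partition | Oracle | FLASSO | $\ell_{1/2}$ | Best concave penalty |
|---|---|---|---|---|
| Horizontal bands | $2$ | $p^{1/4}$ | $p^{3/8}$ | $p^{1/4}$ |
| Bands with dots | $2$ | $p^{3/8}$ | $p^{3/8}$ | $p^{1/4}$ |
| Squares | $k$ | $k^{3/4}p^{1/4}$ | $k^{5/8}p^{3/8}$ | $k^{3/4}p^{1/4}$ |
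| Diagonal bands | $2$ | $p^{1/2}$ | $p^{1/2}$ | $p^{1/2}$ |

The gain in the second row comes from having two scales. The long edges need a steep penalty near zero. A cap prevents that slope from biasing the isolated pixels.

### 5.2. Selection of parameters

The free rescaling in Corollary 4.3 matters. Xiu et al. (2019) use SCAD with $a=3.7$ in their experiments and tune the threshold $\tau$. In that parametrization, SCAD, MCP with $a>1$, and capped $\ell_1$ with $a\ge1$ all satisfy

$$\Phi(t)\le\tau|t|\ \text{ for all }t,\qquad\Phi(t)\ge\tau|t|/2\ \text{ for }|t|\le\tau.$$

Hence $t_\Phi\ge\min(1,1/\tau)$ and $b_\Phi(\ell)\ge\tau^2/(16\ell)$ for $\ell\ge1$. It follows that $T(\Pi,\Phi)\ge c(1+K+\sqrt{B\rho})$. These versions therefore gain at most a logarithmic factor over the tuned FLASSO on any partition. The penalties that attain part 2 of Corollary 4.3 have slope of order $L^3\sqrt x$, where $x$ attains $Z$, and height only of order $L^3$.

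## 6. Conclusion and future work

We have determined, up to logarithmic factors, the best risk of nonconvex fused denoising on every partition of the periodic grid. Concave penalties can improve on FLASSO by a factor $p^{1/8}$ and no more, and they do not give a near oracle property uniformly in the grey levels.

The results identify powers of $p$, and the logarithmic factors are not optimized. They do not exclude oracle behaviour under a minimum contrast condition. It remains to study penalties chosen from the data, general designs $X$, and the stationary points returned by algorithms such as ADMM.

## Appendix A. Proof of Theorem 4.1

**Lemma A.1.** *Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing with $\psi(0)=0$, and put $\tilde\beta_v=\psi(\hat\beta_v)$. Then*

$$F(\tilde\beta)\le F(\hat\beta)+\tfrac12\|\tilde\beta-\hat\beta\|^2.$$

*Proof.* Let $d=\tilde\beta-\hat\beta$. If an entry of $\hat\beta$ or $D\hat\beta$ is zero, so is the corresponding entry of $\tilde\beta$ or $D\tilde\beta$. Otherwise the corresponding entry is zero or has the same sign. Hence, for some $\delta>0$, the absolute values of all entries of $\hat\beta+sd$ and $D(\hat\beta+sd)$ are affine in $s\in[-\delta,1]$.

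It follows that $f(s)=F(\hat\beta+sd)-\frac12s^2\|d\|^2$ is concave on this interval. For $0<s\le\delta$, concavity and the minimality of $\hat\beta$ give

$$f(1)-f(0)\le\frac{f(0)-f(-s)}s\le\frac s2\|d\|^2.$$

Let $s\to0$. ∎

Fix a set $A\ne\emptyset,V$. In the next three lemmas, $K$, $B$ and the runs refer to the partition $\{A,V\setminus A\}$. Let $R$ be the supremum over $h>0$ of the risk at $\beta^*=h1_A$, which we may assume finite. This family contains two means at distance one, so the standard two-point bound gives $R\ge c$.

For $S\subset V$ and $h>0$, define

$$G_h(S)=\Phi(h)\big(B-|\partial S|\big)+h\langle\epsilon,1_S-1_A\rangle-2h^2|S\triangle A|,\qquad g(h)=\mathbb E\max_SG_h(S).$$

Taking $S=A$ shows that $g\ge0$.

**Lemma A.2.** *There is $\Gamma\le CLR$ such that, for every $h>0$,*

$$\min\big\{g(h),\ (\Phi(h)+h^2)B\big\}\le\Gamma.$$

*Proof.* Let $h_1$ be the smallest $h$ satisfying

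$$h\ge1/p,\qquad\Psi(h)\le h^2,\qquad\Phi(h)\le ph^2. \tag{8}$$

These inequalities hold for all $h\ge h_1$, and one of them is an equality at $h_1$.

*Step 1: doubling the contrast.* Let $h\ge h_1$, $\beta^*=h1_A$ and $\Delta=\hat\beta-\beta^*$. Put $\gamma(h)=\mathbb E[F(\beta^*)-F(\hat\beta)]$. Expanding $F$ gives

$$F(\beta^*)-F(h1_S)=G_h(S)+\tfrac32h^2|S\triangle A|+\Psi(h)(|A|-|S|).$$

By (8), this lies between $G_h(S)$ and $G_h(S)+\frac52h^2|S\triangle A|$. In particular, $g(h)\le\gamma(h)$.

Let $\hat S=\{v:\hat\beta_v>h/2\}$. Then $\|h1_{\hat S}-\hat\beta\|\le\|\Delta\|$ and $h^2|\hat S\triangle A|\le4\|\Delta\|^2$. For $\nu\in\mathbb R$, set

$$H_\nu(S)=\Phi(h)\big(B-|\partial S|\big)+\nu\langle\epsilon,1_S-1_A\rangle-8h^2|S\triangle A|.$$

Lemma A.1 gives

$$F(\beta^*)-F(\hat\beta)\le H_h(\hat S)+\tfrac{17}2h^2|\hat S\triangle A|+\tfrac12\|\Delta\|^2\le\max_SH_h(S)+35\|\Delta\|^2.$$

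Choose $r\in[\frac12,1]$ with $\Phi(h)=r\Phi(2h)$. The function $\nu\mapsto\mathbb E\max_SH_\nu(S)$ is convex and even, hence nondecreasing for $\nu\ge0$. Also $h\le2rh$ and $H_{2rh}(S)\le rG_{2h}(S)$. Therefore

$$g(h)\le\gamma(h)\le g(2h)+35R\qquad(h\ge h_1). \tag{9}$$

*Step 2: iteration.* For $h\ge h_1$, put $h'=m^3h$. Then $h'\ge m$ and $\Phi(h')\le m^3ph^2\le h'^2/4$. Since $B-|\partial S|\le4|S\triangle A|$,

$$G_{h'}(S)\le\sum_v\big(h'|\epsilon_v|-h'^2\big)_+\le\sum_v\epsilon_v^4/h'^2.$$

Thus $g(h')\le3$. Applying (9) $3L$ times gives $g(h)\le\gamma(h)\le105LR+3\le CLR$.

*Step 3: small contrasts.* By monotonicity, it remains to bound $(\Phi(h_1)+h_1^2)B$. Comparison with $\beta=0$ gives

$$\gamma(h_1)\ge\Phi(h_1)B+\big(\Psi(h_1)-\tfrac12h_1^2\big)|A|.$$

If $\Psi(h_1)=h_1^2$, the right side is at least $(\Phi(h_1)+h_1^2)B/8$, because $B\le4|A|$. If $\Phi(h_1)=ph_1^2$, it is at least $\Phi(h_1)(B-\frac12)\ge(\Phi(h_1)+h_1^2)B/4$. In both cases Step 2 applies. If $h_1=1/p$, then (8) gives $(\Phi(h_1)+h_1^2)B\le4$ directly. ∎

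For fixed $S$, the expectation $\mathbb EG_h(S)$ is at most $g(h)$ and at most $\Phi(h)B$. Hence

$$\Phi(h)\big(B-|\partial S|\big)-2h^2|S\triangle A|\le\Gamma\qquad\text{for all }h>0,\ S\subset V. \tag{10}$$

**Lemma A.3.** *We have $\sum_Ib_\Phi(|I|)\le CL^2\Gamma$.*

*Proof.* Assume $\Phi\ne0$. Fix $t\ge1$, and choose $h>0$ with $\Phi(h)=2th^2$. Let $N$ be the number of horizontal runs of length at most $t$. We first show that

$$\Phi(h)N\le4\Gamma\ln(8p). \tag{11}$$

For a vector $x$ on one cycle, let $u(x)$ minimize $\frac12\|u-x\|^2+t\|Du\|_1$. This map is an $\ell_1$ contraction. Indeed, write $x-u=tD^Tz$ and $x'-u'=tD^Tz'$, where $z,z'$ are subgradients of $\|\cdot\|_1$ at $Du,Du'$. Put $s=\operatorname{sgn}(u-u')$. Whenever $(Ds)_e\ne0$, it has the sign of $(Du-Du')_e$, so $(Ds)_e(z-z')_e\ge0$. Thus

$$\|u-u'\|_1=\langle s,x-x'\rangle-t\langle Ds,z-z'\rangle\le\|x-x'\|_1.$$

Apply this map to every row of $1_A$, and call the resulting image $u$. Its values lie in $[0,1]$, since otherwise truncation would lower the objective. By the contraction property, its vertical total variation is at most that of $1_A$.

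In each row, compare $u$ with the vector obtained from $1_A$ by putting the value $\frac12$ on every run of length at most $t$. Each such run lowers the variation by $1$ and adds at most $t/8$ to the quadratic term. Therefore

$$\tfrac78N\le B-\|Du\|_1-\frac1{2t}\|u-1_A\|^2.$$

For $0<\tau<1$, let $S_\tau=\{u>\tau\}$ and $\eta=\min(\tau,1-\tau)$. We have

$$\|Du\|_1=\int_0^1|\partial S_\tau|\,d\tau,\qquad\tfrac12\|u-1_A\|^2=\int_0^1\big(\tau|S_\tau\setminus A|+(1-\tau)|A\setminus S_\tau|\big)\,d\tau.$$

It follows that

$$\tfrac78N\le\int_0^1\Big(B-|\partial S_\tau|-\frac\eta t|S_\tau\triangle A|\Big)\,d\tau.$$

Concavity gives $\Phi(\eta h)\ge\eta\Phi(h)$, and hence $2(\eta h)^2/\Phi(\eta h)\le\eta/t$. By (10) at contrast $\eta h$, the integrand is at most $\Gamma/(\eta\Phi(h))$. It is also at most $2p$. Using the latter bound where $\eta<1/(16p)$, we obtain

$$\tfrac78N\le\tfrac14+\frac{2\Gamma\ln(8p)}{\Phi(h)}.$$

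As $N$ is an integer, (11) follows. The same bound holds for vertical runs.

Finally, $\Phi(s)\le\Phi(h)\max(1,s/h)$ for $s\ge0$. For $\ell\ge t/2$ this gives

$$b_\Phi(\ell)\le\max\Big\{\Phi(h),\frac{\Phi(h)^2}{2th^2}\Big\}=\Phi(h).$$

The runs with $t/2<|I|\le t$ thus contribute at most $8\Gamma\ln(8p)$. Sum over $t=1,2,4,\dots,m$. ∎

**Lemma A.4.** *We have $K\le C\Gamma$ and $Bt_\Phi^2\le CL^2\Gamma$.*

*Proof.* Let $\zeta\sim N(0,1)$. To *flip* a pixel means to change its membership of $A$.

*Corners.* By Lemma A.2, either $B\le\Gamma$, and then $K\le\Gamma$, or $g(1)\le\Gamma$. Assume the latter. Every corner contains a pixel incident to two cut edges. There are at least $K/4$ such pixels. Since the grid is bipartite, at least $K/8$ of them are pairwise nonadjacent, and flipping any subset of these does not increase the boundary. Flip those whose contribution $\pm\epsilon_v-2$ to $G_1$ is positive. This gives $g(1)\ge(K/8)\,\mathbb E(\zeta-2)_+$.

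*Straight boundaries.* Put $h=t_\Phi$. If $h^2<1/m$, then $\Phi(1)\ge1$ and $Bh^2\le\rho$, so (7) and Lemma A.3 give the claim. Otherwise $\Phi(h)\le1$, and $\ell=\lceil h^{-2}\rceil$ satisfies $\ell\le m$ and $1\le h^2\ell\le2$. By Lemma A.2 we may assume $g(h)\le\Gamma$. By symmetry we may also assume that at least $B/2$ cut edges are vertical.

A *segment* of row $i$ is a maximal cyclic interval on which $1_A$ is constant, with the opposite value on the adjacent pixels of row $i+1$. The segments have total length at least $B/2$. A segment that is not a whole row has a corner at its right end, and different segments give different corners. Hence the segments contain at least $B/(4\ell)-K$ disjoint intervals of length $\ell$. Keep at least half of these intervals, lying in rows of one parity.

Flipping one interval removes $\ell$ cut edges towards row $i+1$. It creates at most $\ell$ towards row $i-1$, and at most two at its ends. Flipping any subfamily therefore adds at most two cut edges per interval. Each flipped interval contributes at least $h\sqrt\ell\,\zeta'-6$ to $G_h$, where $\zeta'$ is standard normal. Flipping those for which this is positive gives

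$$\Gamma\ge g(h)\ge\frac12\Big(\frac{Bh^2}8-K\Big)\mathbb E(\zeta-6)_+.$$

The bound on $K$ completes the proof. ∎

*Proof of Theorem 4.1.* Lemmas A.2–A.4 and $R\ge c$ give

$$T(\{A,V\setminus A\},\Phi)\le CL^3R$$

for every $A\ne\emptyset,V$.

Now put each region of $\Pi$ into $A$ independently with probability $\frac12$. Each cut edge, corner and run of $\Pi$ remains one for $\{A,V\setminus A\}$ with probability at least $\frac14$. Indeed, it suffices that at most two specified regions receive the opposite assignment to another specified region. Since $T(\Pi,\Phi)>1$, some outcome $A\ne\emptyset,V$ has $T(\{A,V\setminus A\},\Phi)\ge T(\Pi,\Phi)/4$. Replace $A$ by its complement if it contains $A_0$. ∎

## Appendix B. Proof of Theorem 4.2

Let $\lambda$ be as in (6). A *dyadic rectangle* is a product of two dyadic intervals. For an interval $U$ of length at most $m/4$, let $3U$ be its union with its two adjacent translates. For a rectangle $W$, let $3W$ be the product of its tripled sides. A *slice* of $W$ is its nonempty intersection with a line.

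**Lemma B.1.** *The grid can be partitioned into*

$$M\le CL^2(1+K+\rho+B/\lambda^2)$$

*dyadic rectangles, with sides at most $m/4$ and aspect ratio at most $\lambda^2$, such that $3U$ lies in one region for every slice $U$ with $|U|\ge2$.*

*Proof.* Start with the 16 dyadic squares of side $m/4$. Split a square $Q$ into four whenever its side is at least $2$ and $3Q$ contains a corner. Each corner causes at most nine splits at each scale, so at most $16+27KL$ final squares result. Keep those of side $1$.

Let $Q$ be a final square of side $s\ge2$, so that $3Q$ contains no corner. If a block in $3Q$ has a vertical cut edge, then its horizontal edges are uncut, and so its other vertical edge is cut. Vertical cut edges therefore extend across $3Q$, separating a pair of consecutive rows. The same holds for horizontal cut edges and columns. The two kinds cannot both occur, since they would meet in a corner.

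Suppose that $k_Q$ pairs of rows of $3Q$ are separated and no columns are; the other case is symmetric. Bisect the row range $J$ of $Q$ repeatedly, as long as $|J|\ge2$ and $3J$ contains a separated pair. This gives at most $1+3k_QL$ strips. Let $\Lambda$ be the largest power of two not exceeding $\lambda^2$. Cut each strip of height $b$ into rectangles of width $\min(s,\Lambda b)$. These rectangles have the required properties, and their number is at most $1+CLk_Q(1+s/\lambda^2)$.

Each edge or run lies in $3Q$ for at most $9L$ final squares. A separated pair accounts for $3s$ cut edges, so $\sum_Qk_Qs_Q\le3LB$.

If $k_Q\ge2$, each of the $3s$ columns of $3Q$ contains $k_Q-1$ complete runs of total length at most $3s$. By the Cauchy–Schwarz inequality, $\sum_{I\subset3Q}1/|I|\ge(k_Q-1)^2\ge k_Q-1$. Thus $\sum_Qk_Q\le16+27KL+9L\rho$. Adding the counts proves the lemma. ∎

Let $u=3\sqrt L$. Let $\Omega$ be the event that $|\langle\epsilon,1_W\rangle|\le u\sqrt{|W|}$ for every dyadic rectangle $W$. There are fewer than $4p$ of these, so $\mathbb P(\Omega^c)\le8pe^{-u^2/2}\le8p^{-2}$. For a slice $U$ of $W$, put $\theta_U=|U|/\sqrt{|W|}$. For the rectangles of Lemma B.1 we have $\theta_U\le\lambda$.

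**Lemma B.2.** *On $\Omega$, for every dyadic rectangle $W$ and every $\Delta\in\mathbb R^V$,*

$$\langle\epsilon,\Delta1_W\rangle\le\tfrac18\|\Delta1_W\|^2+18L+144L^2\sum_U\sum_{e\subset U}\min\big(\theta_U|(D\Delta)_e|,1\big),$$

*where $U$ ranges over the slices of $W$.*

*Proof.* Subdivide $W$ recursively, halving every side of length at least $2$. For a cell $Q$ with children $Q'$, let $\Delta^Q$ equal $\bar\Delta_{Q'}-\bar\Delta_Q$ on each $Q'$ and zero elsewhere, where bars denote means. Then

$$\Delta1_W=\bar\Delta_W1_W+\sum_Q\Delta^Q$$

is an orthogonal decomposition. A cell has at most four children, so on $\Omega$,

$$\langle\epsilon,\Delta^Q\rangle\le2u\|\Delta^Q\|\le\tfrac18\|\Delta^Q\|^2+8u^2\min(\|\Delta^Q\|,1).$$

Similarly, the constant term contributes at most $\frac18|W|\bar\Delta_W^2+2u^2$.

Let $Q$ have width $a$ and height $b$. Let $V_1$ and $V_2$ be the horizontal and vertical total variations of $\Delta$ within $Q$. Joining two pixels along a row and then a column, and averaging, gives $\sum_{v\in Q}|\Delta_v-\bar\Delta_Q|\le aV_1+bV_2$. Each child has at least $ab/4$ pixels, so

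$$\|\Delta^Q\|\le2\big(\sqrt{a/b}\,V_1+\sqrt{b/a}\,V_2\big).$$

If $a,b\ge2$, then $Q$ is similar to $W$, and these coefficients equal the corresponding $\theta_U$. If one side is $1$, that direction has no edges, and the other coefficient is at most its $\theta_U$. The claim follows because $\min(\cdot,1)$ is subadditive and each edge lies in at most $L$ cells. ∎

From now on, $\Delta=\hat\beta-\beta^*$ and $P(\beta)=\sum_e\Phi((D\beta)_e)$. For a path $U$ from $v$ to $w$ along a line, define its *excess*

$$\operatorname{ex}(U)=\sum_{e\subset U}\Phi\big((D\hat\beta)_e\big)-\Phi(\hat\beta_w-\hat\beta_v).$$

By the subadditivity of $\Phi$, the excess is nonnegative. For the same reason, the excesses of edge-disjoint subpaths of $U$ sum to at most $\operatorname{ex}(U)$.

**Lemma B.3.** *For $0<\theta\le\lambda$ and $d=|\hat\beta_w-\hat\beta_v|$,*

$$\sum_{e\subset U}\min\big(\theta|(D\hat\beta)_e|,1\big)\le2\operatorname{ex}(U)+\theta d.$$

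*Proof.* Put $x_e=|(D\hat\beta)_e|$. The upward and downward variations along $U$ are $d+N$ and $N$ in some order, with $N\ge0$. Subadditivity and monotonicity give $\Phi(N)\le\operatorname{ex}(U)$.

If $\operatorname{ex}(U)<1$, then (6) gives $\lambda N\le\operatorname{ex}(U)$. The left side is at most $\theta(d+2N)$, which proves the claim in this case.

If $\operatorname{ex}(U)\ge1$, choose a minimal set $E_0$ of edges of $U$ with $\sum_{E_0}x_e\ge d$. Then $\sum_{E_0}\Phi(x_e)\ge\Phi(d)$, so by (6) the edges outside $E_0$ contribute at most $\operatorname{ex}(U)$. If $E_0$ is nonempty, one of its edges contributes at most $1\le\operatorname{ex}(U)$. By minimality, the others contribute at most $\theta d$. ∎

*Proof of Theorem 4.2.*

*Step 1: the penalty.* In each run $I$, choose an *anchor* $v_I$ minimizing $|\Delta|$ on $I$. On a line without cut edges, choose one anchor minimizing $|\Delta|$ on the line. The anchors of a line divide it into arcs, with one closed arc in the latter case. Let $\mathcal E$ be the sum of the excesses of all arcs of all lines.

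An arc between the anchors of consecutive runs $I,I'$ contains exactly one cut edge, and

$$\Phi(\hat\beta_{v_{I'}}-\hat\beta_{v_I})\ge\Phi(\beta^*_{v_{I'}}-\beta^*_{v_I})-\Phi(\Delta_{v_I})-\Phi(\Delta_{v_{I'}}).$$

Summing over arcs gives

$$P(\beta^*)-P(\hat\beta)\le-\mathcal E+2\sum_I\Phi(\Delta_{v_I}).$$

By (5) with $s=64\omega$, we have $2\omega\Phi(t)\le|I|t^2/32+128\omega^2b_\Phi(|I|)$. Also $\sum_I|I|\Delta_{v_I}^2\le2\|\Delta\|^2$. The inequality $F(\hat\beta)\le F(\beta^*)$ for the penalties $(0,\omega\Phi)$ therefore yields

$$\tfrac7{16}\|\Delta\|^2\le\langle\epsilon,\Delta\rangle-\omega\mathcal E+128\omega^2\sum_Ib_\Phi(|I|). \tag{12}$$

*Step 2: one slice.* Let $U$, with $|U|\ge2$, be a slice of a rectangle $W$ from Lemma B.1. Choose $v$ and $w$ minimizing $|\Delta|$ in the two outer thirds of $3U$. On the path from $v$ to $w$ through $U$, the image $\beta^*$ is constant, so $D\Delta=D\hat\beta$ there.

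This path contains at most one anchor $z$ of its line, and then $|\Delta_z|\le\min(|\Delta_v|,|\Delta_w|)$. Split the path at $z$ if it is present, and let $\mathcal E_U$ be the total excess of the pieces. Their endpoint differences sum to at most

$$2(|\Delta_v|+|\Delta_w|)\le2\|\Delta1_{3U}\|_1/|U|.$$

Lemma B.3 gives

$$\sum_{e\subset U}\min\big(\theta_U|(D\Delta)_e|,1\big)\le2\mathcal E_U+\frac{2\|\Delta1_{3U}\|_1}{\sqrt{|W|}}. \tag{13}$$

*Step 3: summation.* The slices on one line are distinct dyadic intervals. Group them by length and by index modulo $4$. There are at most $4L$ groups, and the tripled intervals within a group are disjoint. Each piece from Step 2 lies in one arc. Hence $\sum_U\mathcal E_U\le4L\mathcal E$, where the sum is over all rectangles.

For fixed $W$, the last terms in (13) sum to at most $4\|\Delta1_{3W}\|_1/\sqrt{|W|}\le12\|\Delta1_{3W}\|$. Each pixel lies in $3W$ for at most nine rectangles of each shape, and there are at most $L^2$ shapes. Thus $\sum_W\|\Delta1_{3W}\|\le3L\sqrt M\,\|\Delta\|$.

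Summing Lemma B.2 over the rectangles, we obtain on $\Omega$

$$\langle\epsilon,\Delta\rangle\le\tfrac18\|\Delta\|^2+18LM+1152L^3\mathcal E+CL^3\sqrt M\,\|\Delta\|.$$

The term in $\mathcal E$ cancels in (12). By Lemma B.1 and (7), it follows that on $\Omega$,

$$\|\Delta\|^2\le CL^6\Big(M+\sum_Ib_\Phi(|I|)\Big)\le CL^8\,T(\Pi,\Phi).$$

*Step 4: the exceptional event.* Inequality (12) always gives $\|\Delta\|^2\le C\|\epsilon\|^2+CL^6T(\Pi,\Phi)$. Moreover,

$$\mathbb E\big[\|\epsilon\|^2;\Omega^c\big]\le\big(3p^2\,\mathbb P(\Omega^c)\big)^{1/2}\le C.$$

Neither bound depends on the grey levels of $\beta^*$, and the theorem follows. ∎
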